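# The Sample Cost of Submodular Accuracy in Machine Learning Marketplaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of replication-robust payoff-allocation assumes that model accuracy is submodular in the training data. We ask how much data it costs to make this assumption true. We consider binary classification on a countable input space with i.i.d. records, and call a learner *submodular* if its expected accuracy has diminishing returns on every distribution.

Our main theorem converts any learner with $T$ examples into a submodular learner with $T^{1+o(1)}$ examples. Accuracy is preserved, up to $1/T$, on every task where the original learner beats chance by a constant and a given kernel keeps alignment at least $1/T$ under perturbations of small constant size. Conversely, a submodular learner that beats chance by a constant on those perturbations with $T$ examples yields a kernel of alignment $\Omega(1/T)$.

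Consequently, for every class of VC dimension $d\ge2$ and margin complexity $\mathrm{mc}$, submodular learning to small excess error $\varepsilon$ takes $(\mathrm{mc}^2+d/\varepsilon)^{1+o(1)}$ examples. This holds without noise and under Massart noise of any fixed rate below $1/2$. Our learners are randomised and are not computationally efficient.

## 1 Introduction

A machine learning (ML) marketplace trains a model on the data of several sellers and divides the buyer's fee among them. Since data can be copied, a seller may enter under many names. Han et al. [11] characterised the marginal-contribution payoffs that resist this attack, and showed that the Shapley value rewards it. Their analysis assumes that replicas add no accuracy and that accuracy is submodular.

The first assumption can be enforced by training on the union of the submitted records. The second is a property of the learning algorithm. Han et al. support it by experiments, and Wang et al. [22] report similar evidence while remarking on the difficulty of a proof. A market operator, however, may choose the algorithm. This raises our question: which learning problems can be solved with provably submodular accuracy, and with how much data?

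The corresponding first-order question is settled. Any classification algorithm can be made monotone in expected accuracy with a constant factor more data and a vanishing additive loss [3]. Diminishing returns turn out to be very different. We make the following contributions, all for binary labels, countable inputs and i.i.d. records:

1. We convert an arbitrary learner into a submodular one with nearly linear sample overhead, on tasks where it beats chance by a constant and a kernel alignment condition survives small perturbations (Theorem 4.2). This is our main result, and it assumes no concept class or noise model.
2. We show that the alignment condition is necessary for submodular learners that also succeed on the perturbed tasks (Theorem 4.1). The perturbations cannot be left out of the main theorem (Proposition 4.1).
3. We determine the sample complexity of submodular learning, up to a subpolynomial factor, for every class of VC dimension at least two, without noise or with Massart noise of a fixed rate (Section 4.2).
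4. We show that every learner beating our lower bound produces a market in which Leave-one-out overspends and heavy replication lowers a seller's Shapley payoff (Section 4.3).

The results concern learning curves in general, so they also apply to other models that assume diminishing returns to i.i.d. data.

## 2 Background

**Cooperative Games.** A game $(N,v)$ has marginal contributions $MC_i(S)=v(S\cup\{i\})-v(S)$. It is *submodular* if $MC_i(S)\ge MC_i(S')$ whenever $S\subseteq S'\subseteq N\setminus\{i\}$. The *Shapley value* pays a player its expected contribution to its predecessors in a uniformly random order. *Leave-one-out* pays $MC_i(N\setminus\{i\})$.

**Learners.** Let $X$ be countable. A *task* is a distribution $P$ on $X\times\{\pm1\}$. A *learner* $\mathcal A$ maps each finite sequence of examples to a possibly random function $h:X\to[-1,1]$, and predicts $+1$ at $x$ with probability $(1+h(x))/2$. Its *advantage* with $n$ independent examples is
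$$r_n^{\mathcal A}(P)=\mathbb E[y\,h(x)],$$
where $(x,y)$ is a fresh example. Its expected accuracy is $(1+r_n)/2$.

**Kernel Alignment.** A *feature map* $\phi$ sends $X$ into the unit ball of a Hilbert space. We write
$$z=y\phi(x),\qquad \mu=\mathbb Ez,\qquad \Sigma=\mathbb Ezz^\top,\qquad w(P)=\|\mu\|^2 .$$
The quantity $w$ is the unnormalised kernel-target alignment [6]. It is also the advantage of the one-example learner $h(x')=y\langle\phi(x),\phi(x')\rangle$. For a family $\mathcal P$ of tasks, define the *one-example complexity*
$$\kappa(\mathcal P)=\inf_\phi\ \sup_{P\in\mathcal P}\ 1/w(P).$$

**Margin Complexity.** For $\mathcal F\subseteq\{\pm1\}^X$, $\mathrm{mc}(\mathcal F)$ is the infimum of the numbers $M$ for which there are a feature map and unit vectors $u_f$ with $f(x)\langle u_f,\phi(x)\rangle\ge1/M$ for all $f\in\mathcal F$ and $x\in X$.

Logarithms are natural, and hidden constants are absolute unless stated otherwise. All proofs are in the appendix.

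## 3 Data Market Game and Submodular Learners

### 3.1 The Market Game

Records are drawn independently from $P$. Seller $i$ holds a finite set $\mathcal D_i$ of record identifiers, chosen independently of the records' contents. These sets may overlap, and a replica holds the same set as its original. A coalition trains on the union of its records, in random order, and is worth its expected gain in accuracy:
$$v(S)=\tfrac12\big(r_{|\bigcup_{i\in S}\mathcal D_i|}(P)-r_0(P)\big).$$

**Definition 3.1 (Submodular Learner).** A learner is *submodular* if, for every task $P$, the sequence $(r_n(P))_{n\ge0}$ is concave.

**Proposition 3.1.** *All these market games are replication-redundant. They are all submodular if and only if the learner is submodular.*

Taking expectations is essential. Suppose both assumptions of [11] held for all realised training and validation sets. Marginal contributions would then be nonnegative. A validation input absent from the training data may carry either label, so training could neither raise nor lower the expected prediction there. Such a learner could only memorise.

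### 3.2 Perturbed Tasks

**Definition 3.2 (Perturbation).** Let $0<c\le1/2$. A *$c$-perturbation* of $P$ is a task $\psi P/\mathbb E_P\psi$, where $\psi:X\times\{\pm1\}\to[0,1]$ satisfies
$$\mathbb E_P\psi\ge1-c,\qquad \psi(x,y)\ge(1-c)\,\psi(x,-y)\quad\text{for all }x,y.$$
We write $\mathcal P^c$ for the set of all $c$-perturbations of members of $\mathcal P$.

A perturbation discards at most a fraction $c$ of the data and changes the label odds at each input only slightly. Its total variation distance from $P$ is at most $c$. Noiseless tasks remain noiseless.

## 4 Conditions for Submodular Accuracy

### 4.1 General Results

The necessary condition uses only a weak consequence of submodularity.

**Theorem 4.1 (Necessity).** *Suppose a learner satisfies $r_n-r_0\le n(r_1-r_0)$ for all $n\ge1$ and all tasks, as every submodular learner does. Then there is a feature map such that, for all $n$ and $P$,*
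$$r_n(P)\le\sqrt{2w(P)}+2n\,w(P).$$
*In particular, if $n\ge1$ and $r_n\ge a>0$ throughout $\mathcal P$, then $n\ge a^2\kappa(\mathcal P)/8$.*

Our main theorem shows that, up to perturbations and a subpolynomial factor, this is the only obstruction.

**Theorem 4.2 (Sufficiency).** *There is an absolute constant $C$ with the following property. For every feature map, learner $\mathcal A$, integer $T\ge2$ and $c\in(0,1/2]$, there is a submodular learner $\mathcal A'$ such that*
$$r_n^{\mathcal A'}(P)\ \ge\ r_T^{\mathcal A}(P)-\frac1T\qquad\text{for all }n\ge T\,c^{-C}e^{C\sqrt{\log T}},$$
*whenever $r_T^{\mathcal A}(P)\ge c$ and every $c$-perturbation $P'$ of $P$ has $w(P')\ge1/T$.*

The learner $\mathcal A'$ is exactly submodular on all tasks, including those that fail the two conditions.

A *learning problem* is a family $\mathcal P$ with a target advantage $\theta(P)$ for each task. Let $m(\theta)$ be the least $n\ge1$ at which some learner meets all the targets. Define $m_{\rm sub}(\theta)$ in the same way for submodular learners.

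**Corollary 4.1.** *Suppose $\theta\ge c$. Let $\varepsilon>0$ and $T=\lceil m(\theta)+\kappa(\mathcal P^c)+1/\varepsilon\rceil$. Then*
$$m_{\rm sub}(\theta)\ge\max\{m(\theta),\,c^2\kappa(\mathcal P)/8\},\qquad m_{\rm sub}(\theta-\varepsilon)\le T\,c^{-C}e^{C\sqrt{\log T}}.$$

Thus, for fixed $c$ and $\varepsilon$ and problems with $\kappa(\mathcal P^c)=O(\kappa(\mathcal P))$, the sample complexity is $(m+\kappa)^{1+o(1)}$, up to the slack $\varepsilon$ in the target. Without stability under perturbations, this formula is false.

**Proposition 4.1.** *For all large $d$ there is a family with $\kappa\le d$ on which $O(d)$ examples give advantage $1/2$, while submodular learners need $\Omega(d^{3/2})$ examples for that advantage.*

### 4.2 Common Learning Problems

A task has *Massart noise* $\eta$ for $\mathcal F$ if some $f\in\mathcal F$ satisfies $P(y\ne f(x)\mid x)\le\eta$ for all $x$. The case $\eta=0$ is realisable PAC learning.

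**Theorem 4.3.** *Let $\mathcal F$ have VC dimension $d\ge2$, let $0\le\eta<1/2$, and let $0<\varepsilon\le(1-2\eta)/100$. Let $n^*$ be the least sample size at which some submodular learner has expected excess error at most $\varepsilon$ on every task with Massart noise $\eta$ for $\mathcal F$. With $T_0=\mathrm{mc}(\mathcal F)^2+d/\varepsilon$,*
$$\Omega(T_0)\ \le\ n^*\ \le\ (1-2\eta)^{-O(1)}\,T_0\,e^{O(\sqrt{\log T_0})}.$$
*The lower bound $\Omega(\mathrm{mc}(\mathcal F)^2)$ also holds when $d=1$.*

**Discussion.** Unrestricted learners need about $d/\varepsilon$ examples. Submodularity adds, in essence, the perceptron's mistake bound for the best kernel. This term can dominate.

- Thresholds on the rationals have infinite margin complexity, since bisection forces arbitrarily many mistakes on the perceptron [15]. No submodular learner PAC learns them.
- Halfspaces on $\{0,1\}^d$ have margin complexity $2^{\Omega(d)}$ [10, 19], and decision lists have $2^{\Omega(d^{1/3})}$ [4]. Submodular learners need exponentially many examples for both.

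### 4.3 Consequences for Payoff-Allocation

The learners of Theorem 4.2 satisfy both assumptions of [11] in every market of Section 3.1. Learners that beat the lower bound violate not only the assumption but also its standard consequences.

**Corollary 4.2.** *Suppose a learner has advantage at least $a>0$ throughout $\mathcal P$ with $n$ examples, where $1\le n<a^2\kappa(\mathcal P)/8$. Then there is a market, for a task possibly outside $\mathcal P$, with one distinct record per seller, in which:*

1. *Leave-one-out pays more than $v(N)$ in total, so a sole owner of the records gains by splitting them among identities;*
2. *under the Shapley value, a seller strictly loses by replicating sufficiently many times.*

## 5 Constructing Submodular Learners

### 5.1 Baselines

**Slowing down.** One can switch to $\mathcal A$ gradually. Concavity limits the speed of the switch by the gain already achieved, so doing this in one step multiplies the two costs instead of adding them.

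**Validation.** One can test before switching. But after $k$ examples the relevant advantage is about $k/T$, which may lie far below the sampling noise. Moreover, by Theorem 4.1, failure events must cost $O(w)$ for each fixed sample size. A small additive error is not enough.

### 5.2 The Construction

We combine a linear learner, which needs no test, with a nonlinear learner. The nonlinear learner acts only when it can certify that earlier stages already had enough advantage.

Define
$$L(t)=\mu^\top(\Sigma+I/t)^{-1}\mu .$$
For $t,s\ge1$ we have $w/2\le L(t)\le tw$ and $L(st)\le sL(t)$.

**Lemma 5.1 (Ridge Learner).** *For every integer $t\ge1$, some learner with $O(t\log 2t)$ examples has advantage in $[L(t)/32,\,L(t)]$ on every task.*

Fix a sufficiently large absolute constant $C_0$ and put
$$D=\lceil C_0c^{-2}e^{\sqrt{\log T}}\rceil,\qquad J=\Big\lceil\frac{\log T}{\log D}\Big\rceil,\qquad t_j=D^j,$$
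$$\rho^2=\frac c{t_J},\qquad \gamma_j=\frac c{24}\Big(1+\frac jJ\Big).$$
Then $J\le\sqrt{\log T}+1$ and $T\le t_J<DT$. The numbers $1/c$, $J$ and $\log t_J$ are all at most $D^{O(1)}$.

Let $\pi_i(\xi)$ be $\xi$ clipped to $[-1/t_i,1/t_i]$. For $i\le j$, let $H_{ij}=\min\{t_j\pi_i^2,|\pi_i|\}$, and set
$$a_i(u)=\mathbb E\,\pi_i(\langle u,z\rangle),\qquad m_{ij}(u)=\rho^2+\mathbb E\,H_{ij}(\langle u,z\rangle).$$

**Definition 5.1 (Witness).** A vector $u$ is a *$j$-witness* for $P$ if $\|u\|\le\rho$ and $a_i(u)\ge\gamma_jm_{ij}(u)$ for all $0\le i\le j$.

**Lemma 5.2.** *If every $c$-perturbation of $P$ has alignment at least $1/T$, then $P$ has a $J$-witness.*

The key point is that a witness can be found from few examples whenever the ridge learner falls behind.

**Lemma 5.3 (Witness Learner).** *For $1\le j\le J$, some learner with $t_jD^{O(1)}$ examples has, on every task, advantage $q_j+\tilde q_j$, where $|\tilde q_j|\le w/128$ and $0\le q_j\le\gamma_0t_{j-1}\rho^2$. Moreover:*

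1. *$q_j=0$ if $P$ has no $(j-1)$-witness;*
2. *$q_j\ge\gamma_0t_{j-1}\rho^2/2048$ if $P$ has a $j$-witness and $L(t_j)\le t_j\rho^2/D$.*

**Lemma 5.4 (Ladder).** *There are learners $\mathcal B_0,\dots,\mathcal B_J$ whose advantages satisfy*
$$0\le s_j\le s_{j+1}\le2^{12}D\,s_j$$
*on every task. The learner $\mathcal B_0$ uses one example, and $\mathcal B_j$ uses $t_jD^{O(1)}$. If $P$ has a $J$-witness, then $s_J\ge D^{-O(1)}$.*

A *coin* of a learner is obtained by training it on fresh examples and testing it on one more. The coin is $+1$ for a correct prediction and $-1$ otherwise, so its mean is the advantage.

---

**Algorithm 1** Submodular version of $\mathcal A$

**Parameters:** integers $K$ (odd), $K'$ and $\Lambda$ of size $D^{O(1)}$, fixed in Appendix A.5. Put $n_0=0$ and $n_j=\Lambda D^j$ for $1\le j\le J+1$. Put $\sigma_j=\frac{c}{8\Lambda D}(2^{12}D)^{-j}$ and $M=\lceil K/\sigma_J\rceil$.

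**Final learner $\mathcal B^*$.** Draw $K'$ coins of $\mathcal A$, each trained on $T$ examples. If their average is below $c/2$, run $\mathcal B_J$. Otherwise, run $\mathcal A$ on $T$ fresh examples and multiply its output by the majority of $K$ coins of $\mathcal B_J$.

**On $n\le n_{J+1}$ examples.** For $0\le j\le J$, run $\mathcal B_j$ with probability $\sigma_j(\min\{n,n_{j+1}\}-n_j)_+$. With the remaining probability, output $h=0$.

**On $n>n_{J+1}$ examples.** Run $\mathcal B^*$ with probability $\min\{1,(n-n_{J+1})/M\}$. Otherwise, act as on $n_{J+1}$ examples.

---

## 6 Related Work

Agarwal et al. [1] introduced replication-robustness for data markets, Han et al. [11] studied it under submodularity, and Burnat and Davidson [5] treat further false-name attacks. These works design the payment rule, whereas we design the learner. Submodularity has been established for certain naive Bayes and nearest-neighbour training objectives [23] and for parametric scaling laws [2]. Those results do not concern test accuracy on all distributions.

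The closest work is on monotone learning curves [21]. Pestov [16] constructed a monotone universally consistent rule, and Bousquet et al. [3] made arbitrary learners monotone. We borrow their use of sparse sample sizes and held-out tests, and the mixing with random guesses from [3]. That information can have increasing returns goes back to Radner and Stiglitz [17]. Daniely and Feldman [7] related margin complexity, up to polynomials, to a different restriction, namely label-non-adaptive local privacy.

Our proofs use several known devices: complex Riesz products [18], sample compression [13], Gaussian PAC-Bayes bounds [12] and Wald's identities. Treating large-score regions separately under Massart noise is familiar from [9].

## 7 Conclusions

For binary i.i.d. learning problems that are stable under small perturbations, the cost of submodular accuracy is governed by how much the first example can be guaranteed to help. For noiseless and Massart learning, this cost is the squared margin complexity, up to a subpolynomial factor. We leave open whether the factor $e^{O(\sqrt{\log T})}$ can be removed, and whether the construction can be made computationally efficient.

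## Appendix A Proofs

Appendices A.1 and A.2 cover Sections 3 and 4, taking Theorem 4.2 as given. Appendices A.3 to A.5 prove that theorem.

### A.1 Proof for Section 3

**Proof of Proposition 3.1.** A replica adds no record to a coalition that contains another replica. With one distinct record per seller, submodularity says that the increments of $r_n$ are nonincreasing.

Conversely, a bounded concave sequence is nondecreasing. A seller adds no more new records to a larger coalition, and adds them at a later point of the sequence. Its contribution is therefore no larger. ∎

### A.2 Proofs for Section 4

**Proof of Theorem 4.1.** Since $n(r_1-r_0)\ge-2$ for all $n$, we have $r_1\ge r_0$ on every task.

Let $h_0$ be the expected output without data. Write the expected output at $x'$ after one example $(x,y)$ as $yk(x,x')+k'(x,x')$, where $|k|\le1$. For independent examples,
$$r_1-r_0=\mathbb E[yy'k(x,x')]+\mathbb E\big[y'(k'(x,x')-h_0(x'))\big].$$
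Keep the marginal of $x$ fixed and multiply $\mathbb E[y\mid x]$ by $s\in[-1,1]$. The two terms are multiplied by $s^2$ and $s$. Their sum is always nonnegative, so the second vanishes and the first is nonnegative.

Tasks of finite support now show that the symmetrisation of $k$ is positive semidefinite. Its diagonal is at most one, so it is the Gram kernel of a feature map $\phi_1$. Hence $r_1-r_0=\|\mathbb Ey\phi_1(x)\|^2$.

For $\phi=(\phi_1,h_0)/\sqrt2$ we obtain $2w=(r_1-r_0)+r_0^2$. Therefore
$$r_n\le r_0+n(r_1-r_0)\le\sqrt{2w}+2nw .$$
If $r_n\ge a$, one of the last two terms is at least $a/2$, so $w\ge a^2/(8n)$. ∎

**Proof of Corollary 4.1.** The lower bound follows from Theorem 4.1. For the upper bound, $T>\kappa(\mathcal P^c)$, so some feature map has $w\ge1/T$ on $\mathcal P^c$. Apply Theorem 4.2 to a learner that meets the targets using only its first $m(\theta)$ examples. ∎

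**Proof of Proposition 4.1.** Let $X=\{0,1\}^d\cup\{x_0\}$, and index tasks by $s\in\{\pm1\}$ and $b\in\{0,1\}^d$. With probability $d^{-1/2}$ the example is $(x_0,s)$. Otherwise $x$ is uniform on the cube and $y=s(-1)^{\langle b,x\rangle}$.

The indicator of $x_0$ is a feature map with $w=1/d$. There are $2^{d+1}$ concepts, so $O(d)$ examples give advantage $1/2$.

Average over uniform $(s,b)$. The average of $r_0$ is zero. After $k=\lfloor d/2\rfloor$ examples, a cube point outside the $\mathbb F_2$-span of the observed cube points has a uniform label. The average of $r_k$ is thus at most $d^{-1/2}+2^{-d/2}$. For a submodular learner, the average of $r_n$ is at most $\max\{1,n/k\}$ times this. Advantage $1/2$ requires $n=\Omega(d^{3/2})$. ∎

**Proof of Theorem 4.3.** *Lower bounds.* On noiseless tasks the learner has advantage at least $1/2$. By the proof of Theorem 4.1, one feature map has $w\ge1/(32n)$ on all of them. For each $f$, the closed convex hull of $\{f(x)\phi(x):x\in X\}$ is then at distance at least $(32n)^{-1/2}$ from zero. The direction of its nearest point separates $f$ with that margin, so $\mathrm{mc}^2\le32n$.

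For $n\ge\max\{d-1,2\}$, every learner has expected error at least $(d-1)/(4en)$ on some noiseless task for $\mathcal F$ [8, Theorem 14.1]. Smaller samples can be padded to this size. As $\varepsilon\le1/100$, we get $n=\Omega(d/\varepsilon)$.

*Upper bound.* Put $\zeta=1-2\eta$ and $c=\zeta/2$. In a $c$-perturbation, the odds of a wrong label at any input are at most
$$(1-\zeta)/(1-c)\le1-\zeta/2 .$$
Hence $\mathbb E[yf(x)\mid x]\ge\zeta/4$. For a feature map of margin at least $1/(2\,\mathrm{mc})$, this gives $w\ge\zeta^2/(64\,\mathrm{mc}^2)$.

Empirical risk minimisation with $T\ge d/\zeta^2$ examples has expected excess error $O(d\log T/(\zeta T))$ under Massart noise [14]. Take $T$ to be a sufficiently large constant multiple of $\zeta^{-2}T_0\log(T_0/\zeta)$. The excess error is then at most $\varepsilon/2$, and the advantage is at least $\zeta-\varepsilon\ge c$. Also $w\ge1/T$ on all perturbations, and $1/T\le\varepsilon$. Theorem 4.2 gives the bound. ∎

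**Proof of Corollary 4.2.** Put $R_k=(r_k-r_0)/k$. By Theorem 4.1, some task has $R_k>R_1$ for some $k$. Take the least such $k$, and a market with $k$ sellers.

Since $R_k>R_{k-1}$, we have $r_k-r_{k-1}>R_k$. Leave-one-out therefore pays more than $kR_k/2=v(N)$.

Each Shapley payoff is $R_k/2$. As one seller's number of replicas grows, a replica comes first with probability tending to one. That seller's total payoff tends to $R_1/2<R_k/2$. ∎

### A.3 Proof of Lemma 5.1: The Ridge Learner

For an integer $t\ge1$, let $\ell=\lceil C_1\log 2t\rceil$ and $k(t)=k=\ell t$, where $C_1$ is a large absolute constant. Given $z_1,\dots,z_{2k}$ and a set $U$ of $k$ indices, put
$$\Sigma_U=\frac1k\sum_{l\in U}z_lz_l^\top,\qquad Q_U=\Sigma_U+I/t,\qquad G_U=\|Q_U^{-1/2}\Sigma_{U^c}Q_U^{-1/2}\|.$$

**Lemma A.1.** *For any vectors in the unit ball and uniformly random $U$,*
$$\mathbb E_U[e^{G_U};\,G_U>4]\le1/(100t).$$
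*For i.i.d. vectors the same bound holds with $U$ fixed. In that case $G'=\|Q_U^{-1/2}\Sigma Q_U^{-1/2}\|$ satisfies $G'\le\mathbb E[G_U\mid(z_l)_{l\in U}]$ and $\mathbb EG'\le5$.*

**Proof.** We use the matrix Chernoff bound [20, Theorem 1.1]. If independent positive semidefinite $p\times p$ matrices have norms at most $R$ and their sum has mean $I/2$, then the sum dominates $I/4$ except with probability $pe^{-1/(16R)}$.

Work in the span of the vectors. Fix an integer $s\ge1$ and let $W=\sum_lz_lz_l^\top+s\ell I$. First put each index into $U$ by a fair coin. The matrix
$$W^{-1/2}\Big(\sum_{l\in U}z_lz_l^\top+\frac{s\ell}2I\Big)W^{-1/2}$$
has mean $I/2$. After dividing its deterministic part into equal pieces, its summands have norm at most $1/(s\ell)$.

Condition on $|U|=k$, which has probability at least $1/(2k+1)$. Except with probability $6k^2e^{-s\ell/16}$,
$$k\Sigma_{U^c}\preceq W\preceq4(k\Sigma_U+s\ell I)\preceq4skQ_U,$$
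and so $G_U\le4s$. For large $C_1$,
$$\sum_{s\ge1}e^{4(s+1)}\,6k^2e^{-s\ell/16}\le1/(100t).$$
The statements for i.i.d. vectors follow from exchangeability and Jensen's inequality. ∎

**Proof of Lemma 5.1.** Use $2k$ examples and output
$$h(x)=\frac12\,\mathbb E_U\ \operatorname{Im}\prod_{l\notin U}\Big(1+\frac{\mathrm i\,\langle Q_U^{-1}\phi(x),z_l\rangle}{12k}\Big).$$

*The output is bounded.* The squares of the imaginary terms sum to at most $G_Ut/(144k)\le G_U/144$. The product therefore has modulus at most $e^{G_U/288}$. By Lemma A.1, $|h|\le1$ on every sample.

*Its advantage.* Call the advantage $b$. By exchangeability we may fix $U$. Averaging over the examples outside $U$ gives
$$2b=\mathbb E\operatorname{Im}(1+\mathrm i\alpha)^k,\qquad \alpha=\langle Q_U^{-1}z,\mu\rangle/(12k),$$
where $z$ comes from the test example. Taylor's theorem gives
$$|\operatorname{Im}(1+\mathrm i\alpha)^k-k\alpha|\le\tfrac12(k\alpha)^2e^{k\alpha^2/2}.$$
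Since $\mu\mu^\top\preceq\Sigma$, we have $k\alpha^2\le G'/144$. With $L_U=\mu^\top Q_U^{-1}\mu$, we also have
$$\mathbb E_z[k\alpha]=L_U/12,\qquad \mathbb E_z[(k\alpha)^2]\le G'L_U/144 .$$
Conditional Jensen, Lemma A.1 and $L_U\le tw$ now yield
$$\Big|2b-\frac{\mathbb EL_U}{12}\Big|\le\frac{\mathbb E[L_UG_Ue^{G_U/288}]}{288}\le\frac{5\,\mathbb EL_U+w/100}{288}.$$

By convexity, $\mathbb EL_U\ge L(t)\ge w/2$. Since $\Sigma+I/t\preceq(G'+1)Q_U$, also $\mathbb EL_U\le6L(t)$. The error above is thus at most $\mathbb EL_U/48$, and $L(t)/32\le b\le L(t)$. ∎

### A.4 Proofs of Lemmas 5.2 and 5.3: Witnesses

**Proof of Lemma 5.2.** The weights $\psi$ of Definition 3.2 form a convex set, and each has $\|\mathbb E\psi z\|\ge(1-c)/\sqrt T\ge\rho/2$. Hence there is a unit vector $u_0$ such that $\omega=\langle u_0,z\rangle$ satisfies $\mathbb E\psi\omega\ge\rho/2$ for every such $\psi$.

Choose a quantile $\theta_0$ with
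$$P(|\omega|>\theta_0)\le c/2\le P(|\omega|\ge\theta_0).$$
Put $\rho'=\min\{\rho,1/(t_J\theta_0)\}$, $u=\rho'u_0$ and $\xi=\rho'\omega$. For $i\le J$, consider
$$\psi=\min\Big\{1,\frac1{t_i|\xi|}\Big\}\Big(1-\frac c2\mathbf 1_{\xi>0}\Big).$$
The first factor depends only on $x$ and equals one when $|\omega|\le\theta_0$. So $\psi$ is an admissible weight, and
$$a_i(u)\ge\frac{\rho\rho'}2+\frac c2\,\mathbb E\,\pi_i(\xi)_+ .$$
In particular $a_i(u)>0$, so $\mathbb E\pi_i(\xi)_+\ge\mathbb E|\pi_i(\xi)|/2$. Thus $a_i(u)\ge\frac c4\mathbb E|\pi_i(\xi)|$.

If $\rho'=\rho$, then $\mathbb E|\pi_i(\xi)|\ge a_i(u)\ge\rho^2/2$. Otherwise $|\xi|\ge1/t_J$ with probability at least $c/2$, which gives the same bound. Therefore $m_{iJ}(u)\le3\,\mathbb E|\pi_i(\xi)|$, and $a_i(u)\ge\frac c{12}m_{iJ}(u)$. ∎

We record one observation:
$$\text{if }t_j\rho\le1\text{ and }P\text{ has a }j\text{-witness, then }L(t_j)\ge\gamma_0^2t_j\rho^2.\tag{1}$$
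Indeed, no clipping occurs. With $Q=\Sigma+I/t_j$, the witness satisfies $\langle\mu,u\rangle\ge\gamma_0t_ju^\top Qu$ and $\langle\mu,u\rangle\ge\gamma_0\rho^2$. Now apply $\langle\mu,u\rangle^2\le L(t_j)\,u^\top Qu$.

Put $k_0=\lceil D/(\gamma_0^2\rho)\rceil$ and $\delta=1/(128k_0^2)$. Note that $\log(1/\delta)\le D^{O(1)}$.

**Lemma A.2 (Search).** *Let $1\le j\le J$ and $t_j\rho>1$. Some procedure with $t_jD^{O(1)}$ examples either abstains or returns a vector $u$ with $\|u\|\le\rho$ and a number $\hat a\ge\gamma_0\rho^2/2$, with the following guarantees.*

1. *On every task there is an event $\mathcal E$ of probability at least $1-\delta$ on which any returned $u$ is a $(j-1)$-witness and $|a_{j-1}(u)-\hat a|\le\hat a/2$.*
2. *If $P$ has a $j$-witness and $L(t_j)\le t_j\rho^2/D$, then with probability at least $1/2$ the event $\mathcal E$ holds and a vector is returned.*

**Proof.** Write $t=t_j$, $\beta=D^{-1/2}$ and $m_i=m_{i,j-1}$. Taking $C_0$ large makes $\beta J/\gamma_0$ smaller than any required absolute constant.

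*Step 1: Candidates.* Draw $n=k(tD)=tD^{O(1)}$ examples, with $k(\cdot)$ as in Appendix A.3. Take a set $F$ of indices and values $e_l\in(\beta/t)\mathbb Z\cap[-2,2]$ for $l\in F$. If the following program is feasible, choose a minimiser in the span of the sample:
$$\text{minimise }\sum_{l\notin F}\langle u,z_l\rangle^2\quad\text{subject to }\|u\|\le\rho,\quad|\langle u,z_l\rangle-e_l|\le\beta/t\ \ (l\in F).$$
A *level* is a number $\lambda\in\{\rho^2,2\rho^2,4\rho^2,\dots\}$ with $\lambda\le4/t$. Let $V_\lambda$ consist of the minimisers with $|F|\le10nt\lambda$. Since $t^2\lambda>1$, counting gives
$$\log|V_\lambda|\le t^2\lambda D^{O(1)}.\tag{2}$$

*Step 2: One candidate is close to the witness.* Assume the hypotheses of part 2, and let $u^*$ be the witness. Put $\xi^*=\langle u^*,z\rangle$ and $R=\{|\xi^*|>1/t\}$. Since $\rho^2\le m_{jj}(u^*)\le2/t$, some level satisfies $\lambda/2<m_{jj}(u^*)\le\lambda$. Then
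$$P(R)\le t\lambda,\qquad \mathbb E[(\xi^*)^2;R^c]\le\lambda/t .$$
Let $F$ index the sampled points in $R$. By Markov's inequality and Lemma A.1, the following all hold with probability at least $0.7$:

- $|F|\le10nt\lambda$;
- $\frac1n\sum_{l\notin F}\langle u^*,z_l\rangle^2\le10\lambda/t$;
- for each of $z\mathbf 1_R$ and $z\mathbf 1_{R^c}$, the second-moment operator is at most $100$ times the sum of its empirical version and $\beta^2I/t$.

Round $\langle u^*,z_l\rangle$ to obtain $e_l$. The projection of $u^*$ onto the span is feasible, so the program yields some $\hat u\in V_\lambda$. Put $\hat\xi=\langle\hat u,z\rangle$ and $\Delta=\hat\xi-\xi^*$. The three facts above give
$$\mathbb E[\Delta^2;R]=O(\beta^2\lambda/t),\qquad \mathbb E[\hat\xi^2;R^c]=O(\lambda/t).$$
Consequently $(\hat u-u^*)^\top(\Sigma+I/t)(\hat u-u^*)=O(\lambda/t)$. We now use $L(t)\le\beta^2t\rho^2$. Two applications of Cauchy–Schwarz give
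$$|\mathbb E\Delta|=O(\beta\lambda),\qquad \mathbb E[|\Delta|;R]=O(\beta\lambda).$$

Let $i\le j-1$. The quantity $|\pi_i(\hat\xi)-\pi_i(\xi^*)-\Delta|$ is at most $|\Delta|$ on $R$, and at most $(t/D)\hat\xi^2$ on $R^c$. The function $H_{i,j-1}$ is 2-Lipschitz and at most $H_{ij}$, and $H_{i,j-1}(\hat\xi)\le(t/D)\hat\xi^2$. Hence
$$a_i(\hat u)\ge a_i(u^*)-O(\beta\lambda),\qquad m_i(\hat u)\le m_{ij}(u^*)+O(\beta\lambda).\tag{3}$$

*Step 3: Estimation.* We now make no assumption on $P$. Draw $n'=tD^{O(1)}$ fresh examples. We construct estimates such that, with probability at least $1-\delta$,
$$|\hat a_i(u)-a_i(u)|,\ \ |\hat m_i(u)-m_i(u)|\ \le\ \beta\,(\lambda+m_i(u))\tag{4}$$
for all levels $\lambda$, all $u\in V_\lambda$ and all $i\le j-1$. This event is $\mathcal E$.

With $g_p=\pi_p-\pi_{p+1}$, we have
$$\pi_i=\pi_{j-1}+\sum_{p=i}^{j-2}g_p,\qquad H_{i,j-1}=H_{j-1,j-1}+\sum_{p=i}^{j-2}|g_p| .$$
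We estimate each term separately. Put $\beta'=\beta/(10J)$, and give each of the $O(J)$ terms an equal share of $\delta$. If $|\nu G|\le1$, the inequality $e^s\le1+s+s^2$ for $|s|\le1$ gives
$$\mathbb E\exp\big(\pm n'\nu(\hat{\mathbb E}G-\mathbb EG)-n'\nu^2\,\mathbb EG^2\big)\le1,\tag{5}$$
where $\hat{\mathbb E}$ is the empirical mean.

For $G=\pi_{j-1}$ or $G=H_{j-1,j-1}$, use the empirical mean. Here $|G|\le1/t_{j-1}$ and $\mathbb EG^2\le m_i/t_{j-1}$. Apply (5) with $\nu=\beta't_{j-1}$, and take a union bound using (2). The error is at most
$$\beta'm_i+t\lambda D^{O(1)}/n'\le\beta'(m_i+\lambda).$$

Now let $G=g_p$ or $G=|g_p|$, and put $\theta=1/t_{p+1}$. Then $G$ is 1-Lipschitz, is bounded by $1/t_p$, and vanishes on $[-\theta,\theta]$. If $\rho\le\theta$, the term is identically zero. Otherwise, let $\Gamma$ be the centred Gaussian process with covariance $\langle z,z'\rangle$, and let $\sigma=\beta'\theta/D$. With $\xi=\langle u,z\rangle$, use the estimate
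$$\hat{\mathbb E}\,\mathbb E_\Gamma\,G(\xi+\sigma\Gamma(z)).$$

We first bound the effect of smoothing. If $|\xi|\le\theta/2$, the expected absolute change in $G$ is at most $2e^{-D^2/(8\beta'^2)}\le\beta'\rho^2$. If $|\xi|>\theta/2$, it is at most $\beta'\theta$, while $H_{i,j-1}(\xi)\ge\theta/4$ for $i\le p$. Thus
$$\mathbb E\,\mathbb E_\Gamma\,|G(\xi+\sigma\Gamma(z))-G(\xi)|\le4\beta'm_i.\tag{6}$$

The process $\langle u,\cdot\rangle+\sigma\Gamma$ has relative entropy at most $\rho^2/(2\sigma^2)$ with respect to $\sigma\Gamma$. Integrate (5) over $\sigma\Gamma$ with $\nu=\beta't_p$. Then apply Markov's inequality and the Donsker–Varadhan formula. Simultaneously for all $\|u\|\le\rho$, the smoothed empirical mean differs from the smoothed true mean by at most
$$\nu\,\mathbb E\,\mathbb E_\Gamma\,G(\xi+\sigma\Gamma(z))^2+\frac{\rho^2/(2\sigma^2)+O(\log(J/\delta))}{\nu n'} .$$
The first term is at most $2\beta'm_i$, by (6) and $|G|\le H_{i,j-1}$. Since $\rho t_{p+1}>1$, the second is at most $\rho^2t_{p+1}D^{O(1)}/n'\le\beta'\rho^2$.

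Each such term therefore has total error at most $7\beta'm_i$. Summing over the terms proves (4).

*Step 4: Selection.* Accept $u\in V_\lambda$ if, for all $i\le j-1$,
$$\hat a_i(u)\ge\frac{\gamma_{j-1}+\gamma_j}2\,M_i,\qquad M_i=\max\{\hat m_i(u),\lambda/2\}.$$
Return any accepted vector with $\hat a=\hat a_{j-1}(u)$, and abstain if there is none. Then $\hat a\ge\gamma_0\rho^2/2$.

On $\mathcal E$, we have $m_i(u)\le(1+O(\beta))M_i$ and $|a_i(u)-\hat a_i(u)|=O(\beta)M_i$. Since $\gamma_j-\gamma_{j-1}=\gamma_0/J$ exceeds a large multiple of $\beta$, part 1 follows.

For the vector $\hat u$ of Step 2, put $m^*=m_{ij}(u^*)\ge m_{jj}(u^*)>\lambda/2$. By (3) and (4),
$$\hat a_i(\hat u)\ge(\gamma_j-O(\beta))\,m^*,\qquad M_i\le(1+O(\beta))\,m^* .$$
So $\hat u$ is accepted, and part 2 holds with probability at least $0.7-\delta\ge1/2$. ∎

**Proof of Lemma 5.3.** If $t_j\rho\le1$, output zero. By (1) and $D>\gamma_0^{-2}$, the hypotheses of part 2 cannot hold in this case. Otherwise run Lemma A.2, and output zero if it abstains.

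Given a returned $u$, we build a random factor whose mean vanishes when $\mu=0$. Put $B=D\rho/\gamma_0$. On fresh examples, let $Z_s=\sum_{l\le s}\langle u,z_l\rangle$. Stop at the first time $\tau$ with $|Z_\tau|\ge B$ or $\tau=k_0$. Note that $k_0\le t_jD^{O(1)}$.

The variable $Y=Z_\tau/(2B)$ lies in $[-1,1]$. By Wald's identity its mean is
$$g(u)=\langle\mu,u\rangle\,\mathbb E\tau/(2B),\qquad\text{so}\qquad g(u)^2\le k_0^2w .$$

Suppose $u$ is a $(j-1)$-witness, and put $\xi=\langle u,z\rangle$. As $\pi_0(\xi)=\xi$, we have $\mathbb E\xi\ge\gamma_0\rho^2$. Moreover,
$$\xi^2=H_{0,j-1}(\xi)\max\{1/t_{j-1},|\xi|\}\le D\rho\,H_{0,j-1}(\xi),$$
so $\mathbb E\xi^2\le B\,\mathbb E\xi$.

If $\tau=k_0$ with probability at least $1/2$, then $\mathbb EZ_\tau\ge k_0\gamma_0\rho^2/2\ge B/2$. Otherwise, Wald's second identity gives
$$B/2\le\mathbb E|Z_\tau|\le\mathbb EZ_\tau+\sqrt{\mathbb E\xi^2\,\mathbb E\tau}\le\mathbb EZ_\tau+\sqrt{B\,\mathbb EZ_\tau},$$
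and hence $\mathbb EZ_\tau\ge B/8$. In both cases $g(u)\ge1/16$.

Draw two independent copies $Y,Y'$ and output
$$h(x)=YY'\cdot\frac{\gamma_0\rho^2}{2\hat a}\cdot t_{j-1}\pi_{j-1}(\langle u,\phi(x)\rangle)\ \in[-1,1].$$
Given $(u,\hat a)$, the advantage is
$$g(u)^2\,\gamma_0t_{j-1}\rho^2\,\frac{a_{j-1}(u)}{2\hat a}.$$
On $\mathcal E$ this lies between $1/1024$ and $1$ times $\gamma_0t_{j-1}\rho^2$. In all cases its absolute value is at most $g(u)^2\le k_0^2w$.

Let $q_j$ and $\tilde q_j$ be the contributions of $\mathcal E$ and its complement. Then $|\tilde q_j|\le\delta k_0^2w=w/128$, and the remaining claims follow from Lemma A.2. ∎

### A.5 Proofs of Lemma 5.4 and Theorem 4.2

**Proof of Lemma 5.4.** Let $b_j$ be the advantage of the ridge learner at $t_j$, and put
$$S_j=w+\sum_{i=1}^j(b_i+q_i+\tilde q_i).$$
The learner $\mathcal B_j$ runs the one-example learner and each of the first $j$ ridge and witness learners with probability $1/(2J+1)$ each. With the remaining probability it outputs zero. Its advantage is $s_j=S_j/(2J+1)$.

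Since $b_i\ge w/64$, each summand is at least $b_i/2+q_i\ge0$. Hence $S_j$ is nondecreasing, and
$$S_j\ge w,\qquad S_j\ge L(t_j)/64,\qquad S_j\ge q_j\ \ (j\ge1).$$

We claim that if $P$ has a $j$-witness, then
$$S_j\ge\gamma_0t_j\rho^2/(2048D).\tag{7}$$
For $j=0$ this follows from (1). For $j\ge1$ it follows from $S_j\ge L(t_j)/64$ when $L(t_j)>t_j\rho^2/D$, and from Lemma 5.3 otherwise.

The term $q_{j+1}$ vanishes unless $P$ has a $j$-witness, so (7) gives $q_{j+1}\le2048D\,S_j$ on every task. Also $b_{j+1}\le DL(t_j)\le64D\,S_j$ and $\tilde q_{j+1}\le S_j$. Thus $S_{j+1}\le2^{12}D\,S_j$.

Finally, $t_J\rho^2=c$, so (7) with $j=J$ gives $s_J\ge D^{-O(1)}$ whenever $P$ has a $J$-witness. ∎

**Proof of Theorem 4.2.** *Parameters.* The majority of $K$ independent coins of mean $s\in[0,1]$ has a mean $\mathrm{Maj}(s)$ satisfying
$$s\le\mathrm{Maj}(s)\le Ks,\qquad 1-\mathrm{Maj}(s)\le2e^{-Ks^2/2}.$$
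These follow from monotonicity of majority in odd $K$, a coupling with fair coins, and Hoeffding's inequality.

By Lemma 5.4, we can choose an odd $K=D^{O(1)}$ such that $\mathrm{Maj}(s_J)\ge1-1/(2T)$ whenever $P$ has a $J$-witness. Choose $K'=D^{O(1)}$ such that
$$e^{-K'c^2/32}\le\min\{1/(4K),\,1/(2T)\}.$$
Choose $\Lambda=D^{O(1)}$ such that $\mathcal B_j$ uses at most $n_j$ examples for $1\le j\le J$, and $\mathcal B^*$ uses at most $n_{J+1}$.

*The final learner.* Put $a=r_T^{\mathcal A}(P)$, and let $p$ be the probability that the coins of $\mathcal A$ average at least $c/2$. The advantage of $\mathcal B^*$ is
$$s^*=(1-p)s_J+p\,\mathrm{Maj}(s_J)\,a .$$
If $a\ge c/4$, then $s^*\ge cs_J/4$. If $a<c/4$, Hoeffding's inequality gives $p\le1/(4K)$, so $s^*\ge s_J/2$. On every task, therefore,
$$cs_J/4\le s^*\le Ks_J.\tag{8}$$
Under the theorem's two conditions, $P$ has a $J$-witness by Lemma 5.2, and $p\ge1-1/(2T)$. Hence $s^*\ge a-1/T$.

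*Concavity.* For $n\le n_{J+1}$, the probabilities in Algorithm 1 sum to at most $\sum_j\sigma_jn_{j+1}\le c/4$. Each $\mathcal B_j$ is called only when enough examples are available.

The advantage starts at zero and has slope $\sigma_js_j$ on $[n_j,n_{j+1}]$. These slopes are nonincreasing by Lemma 5.4.

At $n_{J+1}$ the advantage is some $r\in[0,cs_J/4]$. Over the next $M$ steps its slope is $(s^*-r)/M$, which lies in $[0,\sigma_Js_J]$ by (8). After that it is constant and equal to $s^*$. The curve is therefore concave on every task.

*Sample size.* The value $s^*$ is reached at
$$n_{J+1}+M\ \le\ D^{J+O(1)}\,2^{12J}\ \le\ T\,c^{-O(1)}e^{O(\sqrt{\log T})}.\qquad∎$$
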